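# From denoising to bounded-memory regression: a dimension-free sample complexity for every signal class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with Gaussian covariates when the signal lies in an arbitrary known subset of the unit ball and the learner has limited memory. We show that the sample complexity, including its leading constant, is determined by the minimax risk $M(\lambda)$ of denoising the class at signal-to-noise ratio $\lambda$. With label noise of variance $\Delta$, the threshold for squared error $\varepsilon$ is
$$n_\star=\sup\{\lambda(\Delta+M(\lambda)):M(\lambda)\ge\varepsilon\}.$$
Below it, every algorithm with $o(n^2)$ bits of memory and a bounded number of passes fails, whatever its running time. Above it, $O(d\log nd)$ bits and a bounded number of passes suffice in dimension $d$. We assume no prior, product structure or convexity, and the constants do not depend on $d$. For binary $k$-sparse signals with $k=o(d)$, this gives an unconditional sharp threshold at $2(1+\Delta)k\log(d/k)$ samples.

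## 1 Introduction

The number of random measurements that an algorithm needs to reconstruct a structured signal often equals the risk of an associated denoiser, divided by the noise variance. Donoho, Johnstone and Montanari [1] put this correspondence forward as a general formula. It has since been observed for low-rank matrices [2], explained for convex programs [3, 4], and extended to approximate message passing (AMP) with general denoisers [5, 6].

These results describe particular algorithms. Is denoising also a barrier for other algorithms? Metzler, Maleki and Baraniuk [5] asked whether AMP with the minimax denoiser is optimal for a given signal class, and noted that unrestricted algorithms can do better. Binary sparse regression is the standard example. There, exhaustive search succeeds well below $2k\log(d/k)$ samples, in a range conjectured to be computationally hard [7, 8, 9]. A converse must therefore restrict some resource. The known converses for AMP restrict the form of the algorithm, and treat signals with independent coordinates and $n$ proportional to $d$ [10, 11].

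We show that a restriction on memory gives a converse for every signal class. Our **main contributions** are:

- We prove that algorithms with $s\ll n^2$ bits and up to $c\log(n^2/(n+s))$ passes need the number of samples predicted by minimax denoising (Theorem 3.2). The bound is non-asymptotic and uniform over the class and the dimension.
- We give a matching algorithm with nearly linear memory, without any regularity assumption on the denoiser (Theorem 3.3).
- As the label noise vanishes, the formula of [1, 5] becomes the exact sample complexity of bounded-memory recovery.
- We obtain the sharp bounded-memory threshold of binary regression with sublinear sparsity.

**Related work —** Quadratic memory lower bounds for learning begin with parities [12], where they now cover a constant number of passes [13]. For sparse regression, the bounds of [14] concern memory smaller than $d$. For one-pass regression on the sphere, [15] proved that $\Omega(d\log\log(1/\varepsilon))$ samples are needed at very small error. This was improved to $\Omega(d\log(1/\varepsilon))$ in [16], the work closest to ours in technique, which also bounds the information in a message through posterior replicas. These regression bounds hold up to constant factors, for specific classes. See also [17] for recent work on memory–sample trade-offs in statistics.

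Sharp optimality of AMP is known among first-order methods [10, 11] and, for the spiked Wigner model, among polynomials of sublinear degree [18]. The evidence for hardness of sublinear sparse regression comes from overlap gaps [7] and low-degree tests [9].

Several of our tools are adapted from earlier work. Conditioning a Wishart matrix on adaptive queries appears in [19], and orthogonalised first-order iterates in [11]. Our greedy conditioning is a variant of correlation rounding [20, 21]. We also use a blowing-up argument [22] and the rectangle property of protocols [23]. Finally, as in analyses of SGD [24, 25], we reduce Gaussian averages to overlap matrices, which do not involve $d$.

## 2 Setting

**Data model:** Let $\Theta$ be a non-empty subset of the unit ball of $\mathbb R^d$, and fix $\Delta>0$. For an unknown $\theta\in\Theta$ we are given $n$ independent samples
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\langle x_i,\theta\rangle+\sqrt\Delta\,z_i,\qquad z_i\sim\mathcal N(0,1).$$
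For instance, $\Theta$ may be a set of sparse vectors or low-rank matrices, a code, or the range of a generative network. Since $\Theta$ is arbitrary, whitening extends our results to any known covariance, with the excess prediction risk as loss.

**Streaming algorithms:** An algorithm with $s$ bits and $P$ passes reads the samples $P$ times in the same order and keeps a state in $\{0,1\}^s$. Each new state is any measurable function of the step number, the old state, the current sample and a read-only random seed. The output $\hat\theta$ is a function of the last state and the seed. Computation is free. The optimal risk is
$$\mathcal R(n,s,P)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\ \mathbb E\|\hat\theta-\theta\|^2 .$$

**The denoising problem:** An *observation of strength* $\lambda>0$ is a vector $\theta+g/\sqrt\lambda$ with $g\sim\mathcal N(0,I_d)$. A *denoiser* is a possibly randomised function of it. The minimax denoising risk
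$$M(\lambda)=\inf_f\sup_{\theta\in\Theta}\mathbb E\|f(\theta+g/\sqrt\lambda)-\theta\|^2$$
is non-increasing and at most $1$. For $\varepsilon\in(0,1]$ we define, with $\sup\emptyset=0$,
$$n_\star(\varepsilon)=\sup\{\lambda\,(\Delta+M(\lambda)) : M(\lambda)\ge\varepsilon\}. \tag{1}$$

**Conventions:** Logarithms are natural. We write $\mathcal L$ for a law, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. Constants $c,C$ depend only on $\Delta$ and on a tolerance $\gamma\in(0,1)$.

## 3 The sample complexity and its limit regimes

### 3.1 Main concepts

**Gradient queries:** Consider a block of $b$ samples, with design $X\in\mathbb R^{b\times d}$ and labels $y$. One pass computes $X^\top y$, or $X^\top Xv$ for a chosen $v$. We record these quantities in an orthogonalised form.

Let $v_1,v_2,\dots$ be orthonormal *queries*. Let $V_l$ be the span of the first $l$ queries and $\Pi_l$ the projection on $V_l^\perp$, with $\Pi_0=I_d$. Set
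$$e_l=\|\Pi_l\theta\|^2,\qquad \Sigma_l=\Pi_l-\frac{\Pi_l\theta\theta^\top\Pi_l}{\Delta+e_l}.$$
Starting from $X_{-1}=X$ and $a_0=y$, define
$$a_l=X_{l-1}v_l\ \ (l\ge1),\qquad u_l=\Pi_lX_{l-1}^\top\frac{a_l}{\|a_l\|},\qquad X_l=O(a_l)X_{l-1}\Pi_l, \tag{2}$$
where the rows of $O(a)$ form an orthonormal basis of $a^\perp$. We call $(a_l,u_l)$ the $l$-th *answer*, and the $(b-l-1)\times d$ matrix $X_l$ the *residual*. Their laws involve the scalars
$$\alpha_0=\Delta+e_0,\quad \beta_0=\alpha_0^{-1/2},\qquad \alpha_l=\frac{\Delta+e_l}{\Delta+e_{l-1}},\quad \beta_l=\frac{-\langle\theta,v_l\rangle}{\sqrt{(\Delta+e_l)(\Delta+e_{l-1})}} .$$
Since $\langle\theta,v_l\rangle^2=e_{l-1}-e_l$, the squares telescope:
$$\sum_{i=0}^l\beta_i^2=\frac1{\Delta+e_l}. \tag{3}$$

**Lemma 3.1.** *Apply the same queries to several disjoint blocks of size $b\ge4$. Each query may depend on $\theta$, on earlier answers and on independent randomness. Let $l\le\sqrt b$.*

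1. *Given $\theta$ and the history up to the $l$-th answers, the residuals of the blocks are independent, with i.i.d. $\mathcal N(0,\Sigma_l)$ rows. Each block is a function of the queries, its answers and its residual.*
2. *Given $\theta$ and the history up to $v_l$, the $l$-th answers of the blocks are independent, and $a_l\sim\mathcal N(0,\alpha_lI_{b-l})$. For any $\tilde\beta$ determined by $\theta$ and this history,*
$$\mathbb E_{a_l}\mathrm{KL}\Big(\mathcal L(u_l\mid a_l)\,\Big\|\,\mathcal N\big(\sqrt b\,\tilde\beta\,\Pi_l\theta,\ \Pi_l\big)\Big)\le C+b(\beta_l-\tilde\beta)^2. \tag{4}$$

The proof is in Appendix B. By (3) and (4), queries that have reached error $e$ have drawn a Gaussian observation of strength about $n/(\Delta+e)$ from $n$ samples. They can progress only if $M(n/(\Delta+e))<e$, which leads to (1). Our main result is that this obstruction applies to all algorithms with little memory.

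**Theorem 3.2.** *For all $\Delta>0$ and $\gamma\in(0,1)$ there is $c>0$ such that the following holds for every $d$, $\Theta$ and $\varepsilon$. If*
$$n\le(1-\gamma)\,n_\star(\varepsilon)\qquad\text{and}\qquad 1\le P\le c\log\frac{n^2}{n+s},$$
*then $\mathcal R(n,s,P)\ge\varepsilon-\gamma$.*

**Theorem 3.3.** *For all $\Delta>0$ and $\gamma\in(0,1)$ there is $C$ such that the following holds for every $d$, $\Theta$ and $\varepsilon$. If*
$$n\ge\max\{C,(1+\gamma)\,n_\star(\varepsilon)\},\qquad P\ge C,\qquad s\ge Cd\log(nd),$$
*then $\mathcal R(n,s,P)\le\varepsilon+\gamma$.*

The proofs are in Appendices C and D. Throughout the range $d\log(nd)\ll s\ll n^2$, additional memory leaves the leading-order sample complexity unchanged.

**Stabilising the posterior:** The difficulty in Theorem 3.2 is that an arbitrary class gives no control on the posterior. A small amount of information may cause a large drop in error, as happens for a code near its decoding threshold.

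We therefore reveal side information before the algorithm starts. As long as some direction has a large overlap with $\theta$ relative to the information it carries, we reveal it and query it. This process stops above the denoising barrier. Afterwards, overlap can only grow linearly with information. A replica argument gives the reverse inequality: the information in a short message is bounded by the overlaps between posterior samples. The two inequalities combine into a Grönwall estimate.

### 3.2 The small-noise regime

Let $N(\varepsilon)=\sup\{\lambda M(\lambda):M(\lambda)\ge\varepsilon\}$. This is the worst-case ratio of denoising risk to noise variance used in [1, 5], restricted to risks of at least $\varepsilon$. By (1),
$$N(\varepsilon)\le n_\star(\varepsilon)\le(1+\Delta/\varepsilon)\,N(\varepsilon).$$
Thus, for small fixed $\Delta$, the denoising formula gives the bounded-memory sample complexity of every class, up to a factor that tends to one with $\Delta$.

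*Remark 3.4.* Theorem 3.2 needs both the noise and the memory restriction. If $\Delta=0$, one sample almost surely identifies a signal in a finite class. If $\Delta>0$, a competitor $\theta'$ fits the data at least as well as $\theta$ with probability at most
$$\mathbb E\,e^{-\|X(\theta-\theta')\|^2/8\Delta}=\big(1+\|\theta-\theta'\|^2/4\Delta\big)^{-n/2}.$$
With unlimited memory, least squares therefore reaches error $\varepsilon$ from about $2\log|\Theta|/\log(1+\varepsilon/4\Delta)$ samples.

### 3.3 The sublinear sparsity regime

**Corollary 3.5.** *Let $\Theta$ be the set of vectors in $\{0,k^{-1/2}\}^d$ with $k$ non-zero entries, where $k\to\infty$ and $k/d\to0$. Fix $\Delta$ and $\gamma$, and put $n_{\rm alg}=2(1+\Delta)k\log(d/k)$.*

1. *If $n\le(1-\gamma)n_{\rm alg}$, $s=o(n_{\rm alg}^2)$ and $P=O(1)$, then $\mathcal R\to1$, the risk of the zero estimator.*
2. *If $n\ge(1+\gamma)n_{\rm alg}$, any fixed positive risk is eventually achieved with $O(d\log d)$ bits and $O(1)$ passes.*

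The proof is in Appendix E. The two memory ranges overlap whenever $k\ge\sqrt d$. By Remark 3.4, the memory restriction costs a factor of at least $\log(1+\varepsilon/4\Delta)$ in samples, which is unbounded as $\Delta\to0$.

## 4 Conclusion

For every bounded signal class, Gaussian linear regression with $o(n^2)$ bits of memory is governed by minimax denoising, down to the leading constant of the sample complexity. The result concerns fixed noise and fixed accuracy. It is a statement about memory, so it does not imply hardness in polynomial time, and the optimal denoiser may be slow to evaluate. We leave open nonlinear links and more than logarithmically many passes.

## References

[1] D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.

[2] D. Donoho, M. Gavish, A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*, 2013.

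[3] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[4] S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.

[5] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.

[6] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.

[7] D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.

[8] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[9] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

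[10] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[11] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. *Inf. Inference*, 2024.

[12] R. Raz. Fast learning requires good memory. *FOCS*, 2016.

[13] X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. *FOCS*, 2023.

[14] J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[15] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[16] OpenAI. Memory and precision in noiseless Gaussian regression; Posterior replicas and conditional information in Gaussian regression. Preprints, github.com/openai/math, 2026.

[17] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[18] D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

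[19] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[21] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[22] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. verw. Gebiete*, 1976.

[23] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[24] D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.

[25] L. Arnaboldi, L. Stephan, F. Krzakala, B. Loureiro. From high-dimensional & mean-field dynamics to dimensionless ODEs. arXiv:2302.05882.

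[26] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

## A Preliminaries on Gaussian denoising

We use two standard inequalities. For probability laws $\mathbb P,\mathbb Q$ and an event $\mathcal A$, data processing gives
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}. \tag{5}$$
For a standard Gaussian vector $g$ and a Borel set $A$, Gaussian concentration [26] gives
$$\mathbb P(g\in A)\,\mathbb P(\mathrm{dist}(g,A)\ge r)\le e^{-r^2/4}. \tag{6}$$

**Lemma A.1.** *Consider a finite sequence in which each scalar $h_i$ is determined by the past, and $w_i\sim\mathcal N(h_i\theta,I_d)$ given the past.*

1. *If the rule for choosing the $h_i$ does not involve $\theta$, the sequence can be simulated from one observation of strength $\lambda$ for as long as $\sum h_i^2\le\lambda$.*
2. *From the pairs $(h_i,w_i)$ and independent noise one can compute a vector that coincides, on the event $\sum h_i^2\ge\lambda$, with a vector of law $\mathcal N(\theta,I_d/\lambda)$.*

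*Proof.* For the first claim, let $Y$ be the observation and add an independent Brownian bridge on $[0,\lambda]$ to $t\mapsto tY$. The result is a Brownian motion with drift $\theta$. Take for $w_i$ its next increment of duration $h_i^2$, divided by $h_i$, or fresh noise if $h_i=0$.

For the second claim, append one fictitious observation, with $h$ chosen so that $\sum h_i^2\ge\lambda$ always. Successively choose $p_i\in[0,1]$ as large as possible subject to $\sum_{j\le i}p_jh_j^2\le\lambda$. With fresh Gaussians $g_i$, the vector $p_ih_iw_i+\sqrt{p_i(1-p_i)}\,h_ig_i$ is conditionally $\mathcal N(p_ih_i^2\theta,p_ih_i^2I_d)$. The conditional variances sum to the constant $\lambda$. Computing the characteristic function one step at a time shows that the sum of these vectors is $\mathcal N(\lambda\theta,\lambda I_d)$. Divide by $\lambda$. On the stated event the fictitious term vanishes. ∎

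**Lemma A.2.** *Let $\delta\in(0,1)$ and $c_0=\delta^4/1000$, and let $\lambda$ be large enough in terms of $\delta$. Suppose that a denoiser $f$ at strength $\lambda$ has squared error at most $\varepsilon$ with probability at least $e^{-c_0\lambda}$, for every $\theta\in\Theta$. Then some denoiser at strength $(1+2\delta)\lambda$, with values in the unit ball, has squared error at most $\varepsilon+\delta$ with probability at least $1-e^{-c_0\lambda}$, for every $\theta\in\Theta$.*

*Proof.* By projecting, assume that $f$ takes values in the unit ball. Use Lemma A.1 to split the observation into independent ones, $Y_1=\theta+g/\sqrt{(1+\delta)\lambda}$ and $Y_2$ of strength $\delta\lambda$. Produce $\lceil e^{21c_0\lambda/\delta}\rceil$ candidates by adding independent $\mathcal N(0,\frac{\delta}{(1+\delta)\lambda}I_d)$ noise to $Y_1$ and applying $f$. Output the candidate closest to $Y_2$.

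Fix $\theta$, and call a candidate good if its squared error is at most $\varepsilon$. Let $p(g)$ be the probability, given $g$, that a candidate is good. Since $\mathbb Ep(g)\ge e^{-c_0\lambda}$, the set $A=\{p\ge e^{-2c_0\lambda}\}$ has Gaussian measure at least $e^{-2c_0\lambda}$. By (6), except with probability $e^{-2c_0\lambda}$, some $g'\in A$ satisfies $\|g-g'\|^2\le16c_0\lambda$.

Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives $p(g')^2\le p(g)\,e^{\|g-g'\|^2/\delta}$. Hence $p(g)\ge e^{-20c_0\lambda/\delta}$, and a good candidate exists except with probability $\exp(-e^{c_0\lambda})$.

A candidate with squared error above $\varepsilon+\delta$ beats a given good one only if a centred Gaussian of variance at most $16/(\delta\lambda)$ exceeds $\delta$. This has probability at most $e^{-\delta^3\lambda/32}$. A union bound over the candidates gives $2e^{-10c_0\lambda}$. The three failure probabilities sum to at most $e^{-c_0\lambda}$. ∎

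**Lemma A.3.** *With $\delta,c_0,\lambda$ as above, suppose that $M((1+2\delta)\lambda)>\varepsilon+3\delta$. Then there is a finitely supported prior on $\Theta$ under which every denoiser at strength $\lambda$ has squared error at most $\varepsilon$ with probability at most $e^{-c_0\lambda}$.*

*Proof.* At a fixed strength, the risks of denoisers with values in the unit ball are uniformly Lipschitz in $\theta$. A fine enough finite net $\Theta'\subset\Theta$ therefore has minimax risk above $\varepsilon+2\delta$ at strength $(1+2\delta)\lambda$.

The vectors of success probabilities $(p_\theta)_{\theta\in\Theta'}$ of denoisers at strength $\lambda$ form a convex set. This set misses the orthant $\{p_\theta\ge e^{-c_0\lambda}\text{ for all }\theta\}$. Otherwise Lemma A.2 would give risk at most $\varepsilon+\delta+4e^{-c_0\lambda}\le\varepsilon+2\delta$ on $\Theta'$. A separating hyperplane has a non-negative normal, which after normalisation is the required prior. ∎

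## B Gradient queries: proof of Lemma 3.1

We argue by induction on $l$. Given $y$, the rows of $X$ are independent with laws $\mathcal N(y_i\theta/(\Delta+e_0),\Sigma_0)$.

For $l\ge1$, revealing $v_l$ does not change the conditional law of the residuals. A row $x$ of $X_{l-1}$ has density on $V_{l-1}^\perp$ proportional to
$$\exp\big(-\|x\|^2/2-\langle x,\theta\rangle^2/2\Delta\big).$$
Write $x=av_l+x'$ with $x'\in V_l^\perp$. Then $a$ has variance $v_l^\top\Sigma_{l-1}v_l=\alpha_l$. Completing the square shows that, given $a$, the vector $x'$ is Gaussian with mean $-a\langle\theta,v_l\rangle\Pi_l\theta/(\Delta+e_l)$ and covariance $\Sigma_l$.

In both cases, conditionally on $a_l$,
$$X_{l-1}\Pi_l=\alpha_l^{-1/2}\beta_l\,a_l(\Pi_l\theta)^\top+G,$$
where $G$ has i.i.d. $\mathcal N(0,\Sigma_l)$ rows. Multiply on the left by $a_l^\top/\|a_l\|$ and by $O(a_l)$. This shows that $u_l$ and $X_l$ are conditionally independent, that $X_l$ has the stated law, and that
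$$u_l\sim\mathcal N(\chi\beta_l\Pi_l\theta,\Sigma_l),\qquad \chi=\|a_l\|/\sqrt{\alpha_l}.$$
Each block is processed separately, so independence between blocks persists. The block is recovered from
$$X_{l-1}=a_lv_l^\top+a_lu_l^\top/\|a_l\|+O(a_l)^\top X_l,$$
with $v_0=0$.

On $V_l^\perp$, the matrix $\Sigma_l$ differs from the identity in at most one eigenvalue, equal to $\Delta/(\Delta+e_l)$. The divergence in (4) is therefore at most
$$C+\tfrac12(\chi\beta_l-\sqrt b\,\tilde\beta)^2\le C+\beta_l^2(\chi-\sqrt b)^2+b(\beta_l-\tilde\beta)^2 .$$
Here $\beta_l^2\le1/\Delta$ by (3). Since $\chi^2$ is chi-squared with $b-l$ degrees of freedom, $\mathbb E(\chi-\sqrt b)^2\le\mathbb E(\chi^2-b)^2/b\le3$. ∎

## C Lower bound: proof of Theorem 3.2

### C.1 Preliminaries

We may assume $\varepsilon>\gamma$. Choose $\delta\le\gamma/7$ such that $(1+2\delta)(1+\delta)(1+5\delta/\Delta)\le1+\gamma$. Set
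$$T=\Big\lfloor\Big(\frac{n^2}{n+s}\Big)^{1/4}\Big\rfloor,\qquad b=\lceil n/T\rceil .$$
Then $T^4\le n$, $s\le n^2/T^4$ and $1\le P\le4c\log(T+1)$. By decreasing $c$, we may assume that $T$ and $n$ exceed any given constant.

By (1), there is $\lambda_1$ with $m:=M(\lambda_1)\ge\varepsilon$ and $\lambda_1(\Delta+m)\ge(1+\gamma)n$. Put
$$\varepsilon_1=m-5\delta,\qquad\lambda=\frac{(1+\delta)n}{\Delta+\varepsilon_1}.$$
Then $(1+2\delta)\lambda\le\lambda_1$. Lemma A.3 gives a finitely supported prior and a constant $c_1>0$ such that
$$\mathbb P\big(\|f-\theta\|^2\le\varepsilon_1+\delta\big)\le e^{-c_1n}\quad\text{for every denoiser } f \text{ at strength }\lambda. \tag{7}$$

From now on $\theta$ is drawn from this prior. Fixing the best seed makes the algorithm deterministic. By adding coordinates in which $\theta$ vanishes, we may assume $d>n$, and (7) remains true. By adding samples that the algorithm ignores, we may split the stream into $T$ consecutive blocks of size $b$, with $bT\le(1+\delta)n$.

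### C.2 Stabilising the posterior

Let $K=4/(c_1\delta)$, and let $Z_0$ consist of the answers $(a_0,u_0)$ of all blocks. Given $Z_l$, suppose that some Markov kernel produces from $(\theta,Z_l)$ a unit vector $v\in V_l^\perp$ with
$$\mathbb E\langle\theta,v\rangle^2>\frac Kn\,I(\theta;v\mid Z_l)+\frac1T .$$
Draw $v_{l+1}$ from this kernel with fresh randomness. Form $Z_{l+1}$ by appending $v_{l+1}$ and the answers of all blocks to it. If there is no such kernel, stop.

Since $\sum_l\langle\theta,v_l\rangle^2\le1$, the process stops after a deterministic number $L<T$ of queries, and
$$\sum_{l=1}^LI(\theta;v_l\mid Z_{l-1})\le n/K. \tag{8}$$
Lemma 3.1 applies because $T\le\sqrt b$. Write $Z,V,\Pi,e$ for $Z_L,V_L,\Pi_L,e_L$.

**Lemma C.1.** *Let $U$ be any random variable, and let $F$ be a subspace determined by $(U,Z)$, of dimension at most $q$, where $q\ge1$. Then*
$$\mathbb E\big[e-\mathrm{dist}^2(\theta,V+F)\big]\le\frac{2K}n\big(I(\theta;U\mid Z)+2q\big)+\frac2T .$$

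*Proof.* Enlarging or replacing $F$, we may assume $\Pi F\ne\{0\}$. The quantity in brackets is the squared norm of the projection of $\theta$ on $\Pi F$. Take a $\frac12$-net of the unit sphere of $\Pi F$ with at most $5^q$ points, and let $v$ be the point most aligned with $\theta$. Then $\langle\theta,v\rangle^2$ is at least $(7/8)^2>1/2$ times that squared norm. Also, $I(\theta;v\mid Z)\le I(\theta;U\mid Z)+q\log5$. The claim follows from the stopping condition, applied to the conditional law of $v$ given $(\theta,Z)$. ∎

**Lemma C.2.** $\mathbb E\,e\ge\varepsilon_1-\delta$.

*Proof.* Round $\alpha_l$ upwards and $\beta_l$ towards zero, to multiples $\tilde\alpha_l,\tilde\beta_l$ of $n^{-1/2}$. Since $\Delta/(1+\Delta)\le\alpha_l\le1+\Delta$ and $\beta_l^2\le1/\Delta$, the rounded pair lies in a fixed grid of at most $Cn$ points.

Let $\mathbb P$ be the joint law of $\theta$, $Z$ and the rounded pairs. Define a second law $\mathbb Q$ by drawing $\theta$ from the prior and then, for $l=0,\dots,L$:

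- drawing $v_l$ from the kernel $\mathbb P(v_l\in\cdot\mid Z_{l-1})$, if $l\ge1$;
- drawing $(\tilde\alpha_l,\tilde\beta_l)$ uniformly from the grid;
- drawing $a_l\sim\mathcal N(0,\tilde\alpha_lI_{b-l})$ and $u_l\sim\mathcal N(\sqrt b\,\tilde\beta_l\Pi_l\theta,\Pi_l)$, independently for each block.

We bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$ by the chain rule. The queries contribute at most $n/K$, by (8). Each rounded pair contributes at most $\log(Cn)$. Each $a_l$ contributes at most $Cb(\alpha_l-\tilde\alpha_l)^2\le C$, and each $u_l$ at most $C$, by (4). Thus
$$\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\le n/K+CT\log n+CT^2\le2n/K .$$

Consider the events
$$\mathcal A_l=\Big\{\sum_{i<l}\tilde\beta_i^2\le\frac1{\Delta+\varepsilon_1}\ \text{ and }\ e_l\le\varepsilon_1\Big\},\qquad\mathcal A=\bigcup_{l=0}^L\mathcal A_l .$$
Under $\mathbb P$, the event $e\le\varepsilon_1$ implies $\mathcal A$. Indeed, take the first $l$ with $e_l\le\varepsilon_1$ and use (3) at $l-1$. For $l=0$ the sum is empty.

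Under $\mathbb Q$, the signal enters only through the vectors $u_i$. These are projections of Gaussian observations whose amplitudes are chosen without reference to $\theta$. When the first condition in $\mathcal A_l$ holds, the observations preceding $v_l$ have total strength $bT\sum_{i<l}\tilde\beta_i^2\le\lambda$. By Lemma A.1, a denoiser at strength $\lambda$ can then simulate $V_l$.

Let this denoiser output a uniform point of a $\sqrt\delta$-net of the unit ball of $V_l$, with at most $(3/\sqrt\delta)^T$ points. On $\mathcal A_l$, some point of the net has squared error at most $\varepsilon_1+\delta$. Hence (7) gives
$$\mathbb Q(\mathcal A)\le T(3/\sqrt\delta)^Te^{-c_1n}\le e^{-c_1n/2}.$$
By (5), $\mathbb P(e\le\varepsilon_1)\le4/(c_1K)=\delta$. Since $\varepsilon_1\le1$, the lemma follows. ∎

### C.3 The information in a short message

Let $S_t$ be the memory state after $t$ blocks have been read, for $t\le PT$. Set $\eta_t=I(\theta;S_{\le t}\mid Z)$, so that $\eta_0=0$.

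**Lemma C.3.** *For $1\le t\le PT$, we have $\eta_t\le(1+C/T)\,\eta_{t-1}+CPn/T^2$.*

*Proof.* Let $W$ be the residual of the block read at step $t$. It has $b'=b-L-1$ rows. Let $\rho$ be the law of a matrix of this shape with i.i.d. $\mathcal N(0,\Pi)$ rows. By Lemma 3.1, $\mathcal L(W\mid\theta,Z)$ has density $(1+e/\Delta)^{b'/2}\exp(-\|W\theta\|^2/2\Delta)$ with respect to $\rho$. Hence
$$A:=\mathbb E\,\mathrm{KL}\big(\mathcal L(W\mid\theta,Z)\,\|\,\rho\big)=\frac{b'}2\,\mathbb E\log\Big(1+\frac e\Delta\Big)-\frac{\mathbb E\|W\theta\|^2}{2\Delta}\le\frac b{2\Delta}. \tag{9}$$
The two non-negative quantities $I(\theta;W\mid Z)$ and $\mathbb E\,\mathrm{KL}(\mathcal L(W\mid Z)\|\rho)$ sum to $A$.

**Information available to the algorithm.** Given $Z$, fixing $S_{<r}$ restricts the residuals of the $T$ blocks to a product set. The residuals therefore remain independent given $(\theta,Z,S_{<r})$.

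If step $r$ reads the block of $W$, then $S_r$ is a function of $(S_{<r},W,Z)$. Otherwise $S_r$ is independent of $W$ given $(\theta,Z,S_{<r})$, so that $I(\theta,W;S_r\mid S_{<r},Z)=I(\theta;S_r\mid S_{<r},Z)$. In both cases
$$I(\theta;S_r\mid S_{<r},W,Z)\le I(\theta;S_r\mid S_{<r},Z),$$
and the left side vanishes for $r=t$. Writing $S=S_{\le t}$ and summing over $r$, we obtain
$$\eta_t+I(\theta;W\mid S,Z)=I(\theta;W,S\mid Z)\le A+\eta_{t-1}. \tag{10}$$

**Information left in the block.** Draw $\theta^1,\dots,\theta^b$ independently from $\mathcal L(\theta\mid W,S,Z)$. Each $(\theta^i,W,S,Z)$ has the law of $(\theta,W,S,Z)$. By conditional independence of the replicas,
$$\begin{aligned}b\,I(\theta;W\mid S,Z)&\ge I(\theta^{1:b};W\mid S,Z)\\&=\mathbb E\,\mathrm{KL}\big(\mathcal L(W\mid\theta^{1:b},S,Z)\|\rho\big)-\mathbb E\,\mathrm{KL}\big(\mathcal L(W\mid S,Z)\|\rho\big).\end{aligned} \tag{11}$$
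The last divergence is at most $I(W;S\mid Z)+A\le ts+A$. This is the only use of the memory bound.

For the first divergence, let $\Omega_{ij}=\langle\Pi\theta^i,\Pi\theta^j\rangle$ be the overlap matrix of the replicas. Under $\rho$, the rows of $(W\theta^1,\dots,W\theta^b)$ are i.i.d. $\mathcal N(0,\Omega)$. Thus $\phi=-\sum_i\|W\theta^i\|^2/2\Delta$ satisfies
$$\mathbb E_\rho e^\phi=\det(I_b+\Omega/\Delta)^{-b'/2}.$$
By the Donsker–Varadhan inequality $\mathrm{KL}(\nu\|\rho)\ge\mathbb E_\nu\phi-\log\mathbb E_\rho e^\phi$, the first divergence in (11) is at least
$$\frac{b'}2\,\mathbb E\log\det(I_b+\Omega/\Delta)-\frac b{2\Delta}\,\mathbb E\|W\theta\|^2. \tag{12}$$

Let $r_i=\mathrm{dist}^2(\theta^i,V+\mathrm{span}(\theta^{<i}))$. The matrix $\Delta I_b+\Omega$ is the Gram matrix of the vectors $(\Pi\theta^i,\sqrt\Delta\,\mathbf e_i)\in\mathbb R^{d+b}$, where $(\mathbf e_i)$ is the standard basis. Gram–Schmidt therefore gives
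$$\log\det(I_b+\Omega/\Delta)\ge\sum_i\log\Big(1+\frac{r_i}\Delta\Big)\ge\sum_i\Big[\log\Big(1+\frac{\|\Pi\theta^i\|^2}\Delta\Big)-\frac{\|\Pi\theta^i\|^2-r_i}\Delta\Big].$$
Insert this in (12) and (11), and use the expression (9) for $A$:
$$I(\theta;W\mid S,Z)\ge A-\frac b{2\Delta}\max_i\mathbb E\big[\|\Pi\theta^i\|^2-r_i\big]-\frac{ts+A}b. \tag{13}$$

**Closing the recursion.** By data processing and (10), $I(\theta^i;\theta^{<i}\mid Z)\le A+\eta_{t-1}$. Since $(\theta^i,Z)$ has the law of $(\theta,Z)$, Lemma C.1 applies to it with $U=\theta^{<i}$ and $q=b$. Subtracting (13) from (10), the leading terms $A$ cancel:
$$\eta_t\le\eta_{t-1}+\frac b\Delta\Big[\frac Kn\,(A+\eta_{t-1}+2b)+\frac1T\Big]+\frac{ts+A}b .$$
The lemma follows from $b\le2n/T$, $A\le b/2\Delta$, $ts/b\le Pn/T^2$ and $n\ge T^2$. ∎

### C.4 End of the proof

Iterating Lemma C.3 gives $\eta_{PT}\le Pe^{CP}n/T$. Since $P\le4c\log(T+1)$, this is at most $n/\sqrt T$ when $c$ is small. Apply Lemma C.1 with $U=S_{\le PT}$ and $F=\mathrm{span}(\hat\theta)$, and then Lemma C.2:
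$$\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E\,\mathrm{dist}^2(\theta,V+F)\ge\varepsilon_1-\delta-\frac{2K}{\sqrt T}-\frac{4K}n-\frac2T .$$
For large $T$ the right side is at least $m-7\delta\ge\varepsilon-\gamma$. The worst-case risk is at least this average risk. ∎

## D Upper bound: proof of Theorem 3.3

**Preliminaries.** Choose $\delta\le\gamma/4$ such that $(1+2\delta)(1+3\delta/\Delta)<(1-3\delta)(1+\gamma)$. Let $\varepsilon_l=1-l\delta$, and let $L\le1/\delta$ be the first index with $\varepsilon_L<\varepsilon+3\delta$. For $l<L$ put
$$\Lambda_l=\frac{(1-3\delta)n}{\Delta+\varepsilon_l},\qquad\lambda_l=\frac{\Lambda_l}{1+2\delta}.$$
Then $\varepsilon_l-3\delta\ge\varepsilon$ and $\lambda_l(\Delta+\varepsilon_l-3\delta)>n/(1+\gamma)\ge n_\star(\varepsilon)$. By (1), this forces $M(\lambda_l)<\varepsilon_l-3\delta$.

By Markov's inequality, some denoiser at strength $\lambda_l$ has squared error at most $\varepsilon_l-2\delta$ with probability at least $\delta$, for all $\theta\in\Theta$. Lemma A.2 turns it into a denoiser $f_l$ at strength $\Lambda_l$ with
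$$\mathbb P\big(\|f_l-\theta\|^2>\varepsilon_{l+1}\big)\le e^{-cn}\qquad\text{for all }\theta\in\Theta. \tag{14}$$

**The algorithm.** Set aside $L+1$ groups of $\lfloor\delta n/(L+1)\rfloor$ samples. The other $b\ge(1-\delta)n$ samples form one block $(X,y)$.

Pass $0$ computes $\|y\|^2$ and $X^\top y$. It also estimates $e_0$ by the average of $y_i^2-\Delta$ over group $0$. Pass $l\ge1$ computes $X^\top Xv_l$. It also estimates $\langle\theta,v_l\rangle$ by the average $\hat c_l$ of $y_i\langle x_i,v_l\rangle$ over group $l$, clipped to $[-1,1]$.

Let $\hat e_l=\hat e_0-\sum_{i\le l}\hat c_i^2$, clipped to $[0,1]$, and let $\hat\beta_l$ be the plug-in estimate of $\beta_l$. Group $l$ is independent of $v_l$, so all these estimates have mean squared error at most $C/n$.

The stored sums determine $u_l$. Indeed, (2) gives $u_l=\Pi_lX^\top\xi_l/\|\xi_l\|$, where $\xi_0,\dots,\xi_l$ is the unnormalised Gram–Schmidt sequence of $y,Xv_1,\dots,Xv_l$, and $\|\xi_l\|=\|a_l\|$. With standard Gaussians $g_l,g_l'$ from the seed, define
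$$w_l=\frac{u_l+\sqrt b\,\hat\beta_l\sum_{i=1}^l\hat c_iv_i+(I_d-\Pi_l)g_l+\sqrt\delta\,g_l'}{\sqrt{1+\delta}},\qquad h_l=\sqrt{\frac b{1+\delta}}\,\hat\beta_l .$$

After pass $l<L$, if $\sum_{i\le l}h_i^2\ge\Lambda_l$, merge $w_0,\dots,w_l$ at strength $\Lambda_l$ by Lemma A.1 and apply $f_l$ to obtain $\hat\theta_l$. Otherwise put $\hat\theta_l=0$. Choose $v_{l+1}$ so that $\hat\theta_l\in V_{l+1}$. Stop after pass $L$, or earlier if $V_l=\mathbb R^d$, and output $\sum_i\hat c_iv_i$.

**Analysis.** Fix $\theta$. By (4), the accuracy of the estimates and data processing, the conditional law of $w_l$ is within expected divergence $C$ of $\mathcal N(h_l\theta,I_d)$. Consider the process formed by the estimates, the queries and the vectors $w_l,\hat\theta_l$. By the chain rule and convexity, its law is within divergence $C$ of the law in which each $w_l$ is drawn exactly from $\mathcal N(h_l\theta,I_d)$.

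Under the latter law, Lemma A.1 and (14) show that the event
$$\Big\{\sum_{i\le l}h_i^2\ge\Lambda_l\ \text{ and }\ \|\hat\theta_l-\theta\|^2>\varepsilon_{l+1}\Big\}$$
has probability at most $e^{-cn}$. By (5), its true probability is at most $C/n$.

By (3) and Chebyshev's inequality, except with probability $C/n$,
$$\sum_{i\le l}h_i^2\ge\frac{(1-\delta)^2\,n}{(1+\delta)(\Delta+e_l)},$$
which is at least $\Lambda_l$ whenever $e_l\le\varepsilon_l$. We have $e_0\le\varepsilon_0$ and $e_{l+1}\le\|\hat\theta_l-\theta\|^2$. By induction, $e_L\le\varepsilon_L$ except with probability $C/n$, with $e_L=0$ in case of an early stop. The risk is therefore at most $\varepsilon+3\delta+C/n\le\varepsilon+\gamma$.

**Finite precision.** Only the $O(d)$ running sums are stored, since everything else is a function of them and the seed. Except with probability $C/n$, all partial sums are at most $(nd)^C$ and all $\|a_l\|\ge1$. The Gram matrix of $y,Xv_1,\dots,Xv_l$ then has bounded size, polynomially bounded entries and determinant at least $1$. Its inverse is thus polynomially bounded.

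Keeping $C\log(nd)$ bits per sum therefore determines each $u_l$ and each estimate to within $1/n$. Rounding the estimates preserves their $C/n$ mean squared error. Because of the term $\sqrt\delta\,g_l'$, rounding $u_l$ changes the conditional law of $w_l$ by at most $C/n$ in total variation. The output is bounded, so the risk changes by at most $C/n$. ∎

## E Sparse signals: proof of Corollary 3.5

Write $\tau=\sqrt{2\log(d/k)}$ and $h=\sqrt{\lambda/k}$, and fix $\delta\in(0,1)$. After multiplication by $\sqrt\lambda$, an observation of strength $\lambda$ has unit noise and $k$ means equal to $h$.

If $h\ge(1+\delta)\tau$, estimate the support by thresholding at $\tau$. The risk is at most
$$\frac dk\,\mathbb P(g_1>\tau)+\mathbb P(g_1>\delta\tau)\to0 .$$

If $h=(1-\delta)\tau$, take the prior that places one non-zero entry uniformly in each of $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. Its Bayes risk is $1-\mathbb E\pi$, where $\pi$ is the posterior probability of the true location in a group. Let $g_1$ be the noise at that location, and $g_i$, $i>1$, the noise at the other locations of the group. Then
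$$\pi\le\exp\big(h(h+g_1-\max_{i>1}g_i)\big).$$
The maximum is $(1+o(1))\tau$ in prob, so $\pi\to0$ in probability and $M(\lambda)\to1$.

Thus $M$ drops from $1$ to $0$ at $\lambda=(1+o(1))\,2k\log(d/k)$. By (1), $n_\star(\varepsilon)=(1+o(1))\,n_{\rm alg}$ for each fixed $\varepsilon\in(0,1)$. Since an algorithm may ignore samples, it suffices to treat $n=\lfloor(1-\gamma)n_{\rm alg}\rfloor$ and $n=\lceil(1+\gamma)n_{\rm alg}\rceil$. Theorems 3.2 and 3.3, applied with arbitrarily small tolerance, give the two claims. ∎
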